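# On Approximating and Certifying the Minimal Weights of a Threshold Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold element can be realized by many integer weight vectors, and it is desirable to use a smallest one. Weight vectors have been proved minimal for special families of functions. We determine, up to a factor $n^{o(1)}$, how accurate a method that applies to all $n$-input functions can be, assuming $\mathrm{NP}\ne\mathrm{coNP}$. For weights given in binary, approximating the minimal weight size within a factor $n^{1-\varepsilon}$ is $\Sigma_2^p$-complete, whereas for a factor $O(n\log^2 n)$ it is only coNP-complete. Deciding whether a given vector is minimal is $\Pi_2^p$-complete. The factor $n$ also governs polynomial-size weights, for functions whose weighted sum never vanishes. Linear programming approximates their minimal size within a factor $n$ in polynomial time. We show that integer weights can indeed cost $\Omega(n)$ times as much as real weights of unit margin and that, if Learning with Errors is hard, no polynomial-time algorithm achieves a factor $n^{1-\varepsilon}$.

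## 1 Introduction

An artificial neuron stores what it knows in its weights, and the cost of building it grows with their size. The weights delivered by a learning rule may be far larger than the function requires. One would therefore like to find the smallest weights that do the same job, and to prove that nothing smaller will. The problem goes back to early threshold logic [Willis 63], [Muroga 71]. It appears in integer programming as coefficient reduction [Bradley 74], and in the theory of voting as the search for minimum sum representations [Freixas 14].

### 1.1 Linear Threshold Gate

We use the model of [Bohossian 95]. Let $sgn(t)=1$ for $t\ge0$ and $sgn(t)=-1$ otherwise. We write $\|w\|=\sum_i|w_i|$ and $w(I)=\sum_{i\in I}w_i$.

**Definition 1** (Linear Threshold Function)
A vector $w\in Z^n$ defines the function $f_w(v)=sgn(w\cdot v)$ on $\{-1,1\}^n$, and is called a *weight vector* of that function. An input with $f_w(v)=f_w(-v)$, that is, with $w\cdot v=0$, is a *root*. A function without roots is *root-free*.

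**Definition 2** (Minimal Weight Size)
$S[f]$ is the least size $\|u\|$ of a weight vector $u$ of $f$. A vector attaining it is *minimal*. For root-free $f$, the linear programming relaxation of $S[f]$ is
$$S^*[f]=\min\{\|u\| : u\in R^n,\ f(v)\,(u\cdot v)\ge1\text{ for all }v\in\{-1,1\}^n\}.$$

A threshold term does not reduce the size of a root-free function, because $u\cdot v\ge\theta>u\cdot(-v)$ implies $u\cdot v>0$. All our hard instances are root-free, so they remain hard for gates with a threshold.

### 1.2 Motivation

Some functions require size $n^{(1/2-o(1))n}$ [Håstad 94], which is essentially the maximum [Muroga 71]. Bohossian and Bruck produced functions of every even minimal size between $n$ and about $2^{n/2}$. They concluded that the classes $S[f]\le n^d$ form a strict hierarchy [Bohossian 95], [Bohossian 03]. Their tool is a matrix of linear equations, derived from roots, that every weight vector must satisfy. It certifies minimality when the function has enough roots.

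For general functions much less is known. Polynomial-time algorithms find equivalent weights of $O(n^3)$ bits [Frank 87], and even of $O(n^2)$ bits [Håstad 25], but these bounds do not depend on $S[f]$. Freixas and Kurz use linear programming for lower bounds and remark that no polynomial-time algorithm for the minimum is known [Freixas 14]. Hardness at the level of NP follows easily from PARTITION. However, it does not exclude short proofs of accurate lower bounds. We ask how accurate such proofs can be.

**Definition 3** (Approximation Problem)
An instance of $\mathrm{MW}(\gamma)$ consists of $w\in Z^n$ and a positive integer $s$, written in binary. The answer must be *yes* if $S[f_w]\le s$, and *no* if $S[f_w]>\gamma(n)s$.

Our main result is that $\mathrm{MW}(n^{1-\varepsilon})$ is $\Sigma_2^p$-complete, while $\mathrm{MW}(\gamma)$ is coNP-complete for some $\gamma=O(n\log^2n)$. Thus every function has a short lower bound proof that is accurate to a factor $O(n\log^2n)$. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of short, efficiently checkable proofs is always accurate to a factor $n^{1-\varepsilon}$.

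We then turn to polynomial-size weights. The rounding bound $S\le nS^*$ is folklore, but we know of no earlier example in which $S/S^*$ is unbounded. We show that the ratio can be $\Omega(n)$ at every sufficiently high level of the hierarchy. Real weights can therefore misjudge the level of a function by a whole degree. We also show that the factor $n$ is essentially optimal for polynomial-time algorithms, assuming the hardness of Learning with Errors.

### 1.3 Approach

The simplest lower bounds come from adding up inequalities.

**Example 1** (A Certificate of Minimality)
Let $w=(1,1,1,2)$. Every weight vector $u$ of $f_w$ satisfies $u_1+u_2+u_3-u_4\ge1$. It also satisfies $u_1-u_2-u_3+u_4\ge1$ and the two inequalities symmetric to this one. Twice the first inequality plus the other three gives $\sum u_i\ge5$. Hence $w$ is minimal.

Our certificates alternate such arguments with the deduction of integer equations, which play the part of the root equations of [Bohossian 95]. The flatness theorem supplies the equations. Related uses of the geometry of numbers appear in [Cook 87] and [Lagarias 90].

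For hardness we fix a linear equation and ask for a small affine function with prescribed signs on its Boolean solutions. There are two difficulties.

The first is that $S[f]$ is dominated by the large weights that enforce the equation. We handle this with a version of the doubling weights of [Bohossian 95] whose subset sums are sparse near the threshold. It ties the total size exactly to the range of the small function.

The second is that encoding a computation by an equation introduces auxiliary variables, and a weight vector can exploit them. We hide their values by secret sharing, a device from the protection of circuits against side-channel attacks [Ishai 03], [Trichina 03]. The problem we encode is a succinct hitting set problem, whose hardness is due to [Umans 99] and [Ta-Shma 07].

### 1.4 Organization

Section 2 defines tie problems, converts them into threshold functions, and constructs the two kinds that we need. Section 3 proves the main result and the results on polynomial-size weights. Section 4 lists open questions.

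## 2 Construction of Threshold Functions from Tie Problems

### 2.1 Mathematical setting

For a function $g$ on $\{0,1\}^N$, let $\|g\|_\infty$ be its largest absolute value on the whole cube.

**Definition 4** (Tie Problem)
A tie problem consists of an integer affine function $\alpha(x)=a_0+\sum_{i=1}^Na_ix_i$ with $a_1,\dots,a_N\ne0$, together with a partition $X=X_+\cup X_-$ of the set $X=\{x\in\{0,1\}^N:\alpha(x)=0\}$. We assume $X\neq\emptyset$.

**Definition 5** (Separator)
A *real separator* is a function $g(x)=g_0+2\sum b_ix_i$ such that $g\ge1$ on $X_+$ and $g\le-1$ on $X_-$. Its *height* is $h(g)=\max_X|g|$. It is a *separator* if $g_0$ and all $b_i$ are integers, and an *odd separator* if in addition $g_0$ is odd. The least height of a separator is denoted by $h^*$.

**Example 2** (An Auxiliary Variable)
For $\alpha=x_1+x_2-x_3-2x_4$, the set $X$ consists of the four points with $x_3=x_1\oplus x_2$ and $x_4=x_1x_2$. Let $X_+$ be the points with $x_1\ne x_2$. No separator depends on $x_1,x_2$ alone. However, $2x_3-1$ is a separator of height 1.

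Several equations can be merged in the usual way. Let $E_0,\dots,E_{r-1}$ be integer affine functions with $\|E_j\|_\infty\le B$, and put
$$\alpha=\sum_j(2B+1)^jE_j. \tag{1}$$
Then $\alpha$ vanishes exactly where all the $E_j$ do, and $\|\alpha\|_\infty\le(2B+1)^r$. Every variable that occurs in some $E_j$ has a nonzero coefficient in $\alpha$.

### 2.2 Construction of weight vectors

Let $Q\ge64$ be a power of two. Put $G=Q^{10}$ and $L=Q+Q^3+Q^5+Q^7+Q^9$. Below, $y$ ranges over $\pm1$ vectors.

**Lemma 6** (Ladder)
There is an explicit integer vector $\lambda$ with $O(\log Q)$ entries, each at least $G$, whose sum $H=\Theta(G\log G)$ is even, such that:

1. $\lambda\cdot y=0$ for some $y$.
2. If a real vector $u$ satisfies $u\cdot y\ge2\mu$ whenever $\lambda\cdot y=2$, then $\sum u_i\ge\mu H$.
3. $|tL+\lambda\cdot y/2|>Q/8$ for all $y$ and all integers $t$ with $1\le|t|\le Q/8$.

**Proof.**
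CONSTRUCTION. Write $G=2^{J+1}$ and $T=4G+1$. For $0\le j\le J$ put
$$c_j=G+2^{j+1}-2,\qquad p_j=2G-2^{j+1}+4.$$
The *ordinary* entries of $\lambda$ form $\nu=2J+3$ groups, each of sum $T+1$. These are two copies of $(c_0,c_j,p_j)$ for each $j$, and one pair $(2G+1,2G+1)$. There is one further entry, equal to $\nu(T+1)-2T$. Thus $H=2\nu(T+1)-2T$.

For a set $I$ of ordinary entries, let $y^I$ be $1$ on $I$ and on the further entry, and $-1$ elsewhere. Every $y$ equals some $\pm y^I$, and
$$\lambda\cdot y^I=2(\lambda(I)-T).$$
Part 1 follows by taking $I=\{c_0,c_0,2G+1\}$.

MINIMALITY. We prove part 2. By averaging over permutations of equal ordinary entries, we may assume that $u$ has a single value $u[c]$ on all ordinary entries equal to $c$. There is a number $\theta$ such that $u\cdot y^I=2(u(I)-\theta)$ for all $I$. By hypothesis, $u(I)\ge\theta+\mu$ when $\lambda(I)=T+1$, and $u(I)\le\theta-\mu$ when $\lambda(I)=T-1$.

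The sets $\{c_0,c_{j+1},p_{j+1}\}$ and $\{c_j,c_j,p_{j+1}\}$ have sums $T+1$ and $T-1$. Hence
$$u[c_{j+1}]-u[c_0]\ge2(u[c_j]-u[c_0])+2\mu,$$
and by induction $u[c_J]-u[c_0]\ge\mu(G-2)$. Comparing $\{c_0,c_0,p_0\}$ with $\{c_J,p_0\}$ in the same way gives $2u[c_0]-u[c_J]\ge2\mu$. Therefore $u[c_0]\ge\mu G$.

Four copies of $c_0$ have sum $T-1$, so $\theta\ge4\mu G+\mu=\mu T$. Finally, taking for $I$ all $\nu$ groups,
$$\sum u_i=2(u(I)-\theta)\ge2\nu(\theta+\mu)-2\theta\ge\mu H.$$

SPARSITY. Suppose part 3 fails for $y=\pm y^I$. Then $|\lambda(I)-T|\le(L+1)Q/8\le G/4$, so $|I|\le4$. Modulo $G$, each ordinary entry is within 4 of a signed power of two, and $T\equiv1$. Consequently
$$tL+r\equiv\Sigma\pmod G,$$
where $|r|\le Q/8+17\le Q/2$ and $\Sigma$ is a sum of at most four signed powers of two.

One of the five intervals $[Q^{i-2},Q^i)$, $i=2,4,6,8,10$, contains none of those powers. For this $i$, the number $\Sigma/Q^i$ is within $4/Q^2$ of an integer. On the other hand, $(tL+r)/Q^i\equiv t/Q+\rho \pmod 1$, where
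$$|\rho|\le\frac{2|t|}{Q^3}+\frac{|r|}{Q^2}\le\frac3{4Q}.$$
This number is at distance at least $1/(4Q)>4/Q^2$ from every integer, a contradiction. $\square$

Call a real separator *bounded* if $\|g\|_\infty\le Q/8$.

**Lemma 7** (Embedding)
Consider a tie problem with $\|\alpha\|_\infty\le Q/8$ that has a bounded real separator. There is a root-free linear threshold function $f$ of $N+O(\log Q)$ variables such that:

1. $S[f]\ge(h^*+1)H+1$.
2. From $\alpha$, $Q$ and any bounded odd separator $g$, one can compute in polynomial time a weight vector of $f$ of size $(h(g)+1)H+1$.
3. If some bounded real separator has height 1, then $S^*[f]\le2H+1$.

**Proof.** Replacing $x_i$ by $1-x_i$ where necessary, assume that $a_1,\dots,a_N>0$.

CONSTRUCTION. Take a bounded real separator $g$ and an integer $\mu$ with $h(g)\le2\mu-1$. Put $\Phi=2\mu L\alpha+g$, so that $\|\Phi\|_\infty\le\mu G/2$. The inputs of $f$ are $v=(\xi,z,z',y)$, where $\xi_i=2x_i-1$. Give $y$ the weights $\mu\lambda$, and give the other inputs the weights
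$$w_i=\mu La_i+b_i,\qquad w_z=\frac{\mu H+1+\Phi(\mathbf 0)}2,\qquad w_{z'}=\frac{\mu H+1-\Phi(\mathbf 1)}2.$$
All weights are at least 1, and their sum is $2\mu H+1$. They are integers when $g$ is an odd separator.

We claim that $|w\cdot v|\ge1$ for every $v$, and that the sign of $w\cdot v$ does not depend on $g$ or $\mu$. By symmetry we may assume $z=1$.

If $z'=-1$, then
$$w\cdot v=2\mu\,\bigl(L\alpha(x)+\lambda\cdot y/2\bigr)+g(x).$$
When $\alpha(x)\ne0$, the first term exceeds $Q/4\ge|g(x)|+1$ in absolute value, by Lemma 6. When $\alpha(x)=0$ and $\lambda\cdot y\ne0$, its absolute value is at least $2\mu\ge|g(x)|+1$. In both cases the first term decides the sign. When $\alpha(x)=\lambda\cdot y=0$, the sum equals $g(x)$, whose sign is given by the partition of $X$.

If $z'=1$, then
$$w\cdot v=1+\mu(H+\lambda\cdot y)-\bigl(\Phi(\mathbf 1)-\Phi(x)\bigr).$$
For $y\ne-\mathbf 1$ this is at least 1, since $H+\lambda\cdot y\ge2G$. For $y=-\mathbf 1$ it equals 1 if $x=\mathbf 1$, and is at most $-1$ otherwise.

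This proves the claim. All choices of $g$ and $\mu$ therefore define the same root-free function $f$. Taking $\mu=(h(g)+1)/2$ gives parts 2 and 3.

MINIMALITY. Let $u=(u_\xi,u_z,u_{z'},u_y)$ be any weight vector of $f$. Since $f$ is root-free, $f(v)(u\cdot v)\ge1$ for all $v$. Put $g(x)=u_\xi\cdot\xi+u_z-u_{z'}$, and let $x\in X$.

If $\lambda\cdot y=0$, both numbers $g(x)\pm u_y\cdot y$ have the sign prescribed for $x$. Hence so does their average, and $g$ is a separator.

If $\lambda\cdot y=2$, then $g(x)+u_y\cdot y\ge1$ and $g(x)-u_y\cdot y\le-1$. Hence $u_y\cdot y\ge h(g)+1\ge h^*+1$. By Lemma 6, the entries of $u_y$ sum to at least $(h^*+1)H/2$.

Since $f(\mathbf 1,1,1,-\mathbf 1)=1$, the remaining entries of $u$ have a sum that is larger by at least 1. Part 1 follows. $\square$

### 2.3 Construction of tie problems

A circuit *generates* a family $\mathcal F$ of nonempty subsets of $U$ if its range is the set of characteristic vectors of the members of $\mathcal F$. Its size counts inputs, outputs and two-input gates. A *hitting set* meets every member of $\mathcal F$, and $\tau(\mathcal F)$ is the least size of a hitting set.

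**Lemma 8** (Masking)
From a circuit of size $\sigma$ that generates $\mathcal F$, one can construct in polynomial time a tie problem with $N=O(\sigma)$ and $\|\alpha\|_\infty\le2^{O(\sigma)}$, such that:

1. Every hitting set $Y$ gives an explicit odd separator $g$ of height $2|Y|-1$, with $\|g\|_\infty\le2|U|$.
2. For every separator of height $h$ there are a real number $\kappa_0\le-1$ and integers $\kappa_e$, $e\in U$, such that $1\le\kappa_0+\kappa(A)\le h$ whenever $A\subseteq U$ contains a member of $\mathcal F$.
3. $h^*\ge\tau(\mathcal F)$.

**Proof.**
CONSTRUCTION. Replace each output by its OR with a new input of its own, and then by the AND of the result with one common new input. The range now consists of $\emptyset$ and all supersets of members of $\mathcal F$. We may assume that every input is used and that every gate reads two distinct wires.

Represent each wire $p$ by two Boolean variables $p_1,p_2$, its *shares*, whose exclusive or is to be the value of $p$. A gate $o=\phi(p,q)$ is a multilinear polynomial over $GF(2)$. Hence there are functions $\phi_{ij}$ with
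$$\phi(p_1\oplus p_2,\,q_1\oplus q_2)=\bigoplus_{i,j\in\{1,2\}}\phi_{ij}(p_i,q_j).$$
For this gate put $t_0=o_1$ and $t_4=o_2$, and introduce new variables $t_1,t_2,t_3$. Impose four relations, one for each pair $(i,j)$:
$$t_l=t_{l-1}\oplus\phi_{ij}(p_i,q_j),\qquad l=1,\dots,4. \tag{2}$$
For each $e\in U$, with output wire $o$, introduce a variable $x_e$ and the relation $x_e=o_1\oplus o_2$.

Each relation has at most three arguments. Give it a new Boolean indicator variable for every assignment to its arguments. Require that the indicators sum to 1. Require also that each argument, and the result, equal the sum of the indicators of the assignments in which it is 1. Merge these $O(\sigma)$ linear equations by (1), with $B=8$.

The points of $X$ describe correct computations. Let $X_-$ consist of those in which all $x_e$ are 0. Part 1 holds with $g=2\sum_{e\in Y}x_e-1$.

MINIMALITY. Fix an input of the circuit with output $A$. Choose the first shares of all wires independently and uniformly. This determines a random point of $X$.

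In (2), the arguments $(t_{l-1},p_i,q_j)$ are uniform on $\{0,1\}^3$. Indeed, $p_i$ and $q_j$ are independent and uniform, and $t_{l-1}$ is the independent bit $o_1$ plus a function of $p_1,q_1$. Thus all shares and all $t_l$ have mean $1/2$, and the indicators of (2) have mean $1/8$. The indicators of an output relation have mean $x_e/2$ or $(1-x_e)/2$, and $x_e$ itself is fixed by $A$.

The coefficients of the variables in a separator $g$ are even. The mean of $g$ is therefore $\kappa_0+\kappa(A)$, where the $\kappa_e$ are integers and neither they nor $\kappa_0$ depend on the chosen input. Taking $A=\emptyset$ gives $\kappa_0\le-1$. The other outputs give the rest of part 2.

For part 3, let $P=\{e:\kappa_e>0\}$ and $A\in\mathcal F$. Since $\kappa(A)\ge2$, the set $P$ meets $A$. Moreover,
$$|P\setminus A|\le\kappa(A\cup P)-\kappa(A)\le h-1. \tag{3}$$
If $|P|\le h$, then $P$ is a hitting set of size at most $h$. Otherwise any $h$ elements of $P$ form one, by (3). $\square$

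The next lemma is a form of the hardness of succinct covering [Umans 99], [Ta-Shma 07]. We include a proof because we need a generating circuit of nearly linear size.

We use the $\Sigma_2^p$-complete problem of deciding sentences $\exists\pi\in\{0,1\}^k\ \forall\rho\ \psi(\pi,\rho)$. By adding unused variables to $\pi$, we may assume that $k$ is large and at least the length of the formula $\psi$.

We also use the following consequence of the expander theorem of [Guruswami 09]. Fix $0<\delta\le1$. For $2\le K\le2^k$ there are a set $U$ and subsets $\Gamma(\pi)\subseteq U$, one for each binary string $\pi$ of length at most $k$, such that:

- $\Gamma(\pi)$ has at most $D=k^{O(1)}$ elements and is computable in time $k^{O(1)}$;
- $|U|\le D^2K^{1+\delta}$;
- the sets of any $K$ distinct strings together contain at least $K$ elements.

Here and in Lemma 9, the exponents $O(1)$ depend only on $\delta$.

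**Lemma 9** (Hard Hitting Sets)
Given a sentence as above and $2\le K<2^k$, one can construct in time polynomial in $k$ and $K$ a circuit of size $K^{1+\delta}k^{O(1)}$ generating a family $\mathcal F$, and a number $m=k^{O(1)}$. If the sentence is true, then $\tau(\mathcal F)\le m$. If it is false, then $\tau(\mathcal F)\ge K$.

**Proof.** The input of the circuit lists, from left to right, the leaves of a full binary tree with depth at most $k$ and at most $K$ leaves. Nodes are identified with binary strings. Each leaf $\pi$ carries a label. The label is either an element of $\Gamma(\pi)$ or, if $\pi$ has length $k$, a string $\rho$ for which $\psi(\pi,\rho)$ is false.

On a valid input, the circuit outputs the set of elements of $U$ used as labels. This set is nonempty because $K<2^k$. On an invalid input, it outputs $U$.

Validity is checked by examining each label and each pair of consecutive leaves, together with the first and last leaf. This takes $Kk^{O(1)}$ gates. To produce the characteristic vector, sort the labels together with one copy of each element of $U$, compare neighbors, and sort back. With a sorting network [Batcher 68] this takes $(K+|U|)k^{O(1)}$ gates.

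Suppose $\pi^*$ witnesses the truth of the sentence. In any valid input, the leaf that is a prefix of $\pi^*$ must be labelled by an element of $U$. So the union of $\Gamma(\pi)$ over the prefixes $\pi$ of $\pi^*$ is a hitting set, of size at most $m=(k+1)D$.

Suppose the sentence is false, and let $|Y|<K$. Fewer than $K$ strings satisfy $\Gamma(\pi)\subseteq Y$. Grow a tree from the empty string, splitting a node exactly when it is such a string and has length less than $k$. The tree has at most $K$ leaves. Every leaf can be labelled either by an element outside $Y$ or by a falsifying $\rho$. The resulting member of $\mathcal F$ misses $Y$. $\square$

Our second kind of tie problem has coefficients of polynomial size. A *congruence system* consists of a modulus $q\ge2$ and a nonempty set $\mathcal E$ of three-element subsets of $\{1,\dots,p\}$. Each triple $e$ is declared positive or negative, and has a multiplier $t_e\in\{0,\dots,q-1\}$. A *solution* consists of integers $g_0,s_*,s_i,z_e$ such that
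$$g_e=g_0+2\bigl(s(e)+t_es_*+qz_e\bigr)$$
is positive for positive $e$ and negative for negative $e$. Its height is $\max_e|g_e|$.

**Lemma 10** (Congruences)
A congruence system gives an explicit tie problem with $N=p+2q(|\mathcal E|+1)$ and $\|\alpha\|_\infty\le N^{O(1)}$, the exponent being absolute, such that:

1. Each solution gives a separator of the same height, with the same $g_0$ and with every $b_i$ among the numbers $s_*,s_i,z_e$.
2. $h^*$ equals the least height of a solution.
3. There are an explicit odd separator, and a real separator of height 1, both with $\|g\|_\infty\le2N+1$.

**Proof.**
CONSTRUCTION. Take variables $x_1,\dots,x_p$, a block of $2q$ variables for each $e\in\mathcal E$, and one more block of $2q$ variables. Let $n_e$ and $n_*$ count the ones in these blocks. Merge by (1) the nine equations
$$\sum_ix_i=3,\qquad qn_*=\sum_et_en_e,\qquad\sum_en_e\sum_{i\in e}i^j=q\sum_ix_ii^j\quad(0\le j\le6).$$

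At a point of $X$, the variables $x_i$ select a triple $e'$. The polynomial $P(Y)=\prod_{i\in e'}(Y-i)^2$ has degree 6, so $\sum_en_e\sum_{i\in e}P(i)=0$. Hence $n_e=0$ for all $e\ne e'$. (This is the classical argument that cyclic polytopes are neighborly.) It follows that $e'\in\mathcal E$, $n_{e'}=q$ and $n_*=t_{e'}$. Conversely, every point of this form lies in $X$. We give it the sign of $e'$.

For part 1, let $b$ be $s_i$ on $x_i$, $z_e$ on the block of $e$, and $s_*$ on the last block. For part 3, take $1+2\sum_e\pm n_e$ and $\sum_e\pm n_e/q$, with the signs of the triples.

MINIMALITY. Given a separator, replace the coefficients within each block by the $q$-th smallest of them, say $\beta$. For $c\le q$, the number $c\beta$ lies between the sum of the $c$ smallest and the sum of the $c$ largest coefficients of the block. The new value on the points selecting $e$ therefore lies between two old values on such points. We obtain a solution of no greater height, which proves part 2. $\square$

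**Example 3** (Four Triples)
Let $\{1,2,5\}$ and $\{3,4,5\}$ be positive, with multiplier 0. Let $\{1,3,5\}$ and $\{2,4,5\}$ be negative, with multiplier $t$. In any solution, $g_{125}+g_{345}-g_{135}-g_{245}$ is positive and congruent to $-4ts_*$ modulo $2q$. If $q$ divides $ts_*$, this number is at least $2q$, so the height is at least $q/2$.

## 3 The Main Result

We use the flatness theorem in the form given by [Reis 23]. There is an integer-valued function $F(n)=O(n\log^2(2n))$ with the following property. Let $\Lambda$ be a lattice spanning a nonzero subspace $V\subseteq R^n$. Let $C\subseteq V$ be compact and convex, with nonempty interior in $V$ and $C\cap\Lambda=\emptyset$. Then some nonzero $r\in V$ has integer inner product with every point of $\Lambda$ and satisfies
$$\max_{u\in C}r\cdot u-\min_{u\in C}r\cdot u\le F(n).$$

**Theorem 11** (Main Result)
Fix $0<\varepsilon<1/2$. For weights given in binary:

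1. If $1\le\gamma(n)\le n^{1-\varepsilon}$, then $\mathrm{MW}(\gamma)$ is $\Sigma_2^p$-complete.
2. If $F(n)+2\le\gamma(n)\le n^{(1/2-\varepsilon)n}$ for all large $n$, then $\mathrm{MW}(\gamma)$ is coNP-complete.
3. Deciding whether $w$ is a minimal weight vector of $f_w$ is $\Pi_2^p$-complete.

Parts 1 and 2 refer to promise problems. All three hardness results hold for root-free functions.

**Proof.** The statements "$S[f_w]\le s$" and "$w$ is not minimal" both say that some sufficiently small $u$ agrees with $w$ on every input. They are therefore in $\Sigma_2^p$.

HARDNESS BELOW $n$. Apply Lemma 9 with $\delta=\varepsilon/2$ and $K=k^c$, where $c$ is a large constant. Apply Lemma 8 to the resulting circuit, of size $\sigma$. Then apply Lemma 7, with $Q=2^{O(\sigma)}$ large enough that $\|\alpha\|_\infty$ and $2|U|$ are at most $Q/8$. We obtain a root-free function $f$ of $n\le K^{1+\delta}k^{O(1)}$ variables. The hitting set $Y=U$ gives a weight vector $w$ of $f$ in polynomial time. Put $s=2mH+1$.

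If the sentence is true, a hitting set of size at most $m$ gives $S[f]\le s$. If it is false, then $h^*\ge K$, and
$$S[f]>KH\ge\frac K{3m}\,s.$$
Now $n^{1-\varepsilon}\le K^{1-\varepsilon/2}k^{O(1)}$ and $m=k^{O(1)}$, with exponents independent of $c$. So $K/(3m)\ge n^{1-\varepsilon}$ when $c$ and $k$ are large. This proves part 1.

MINIMALITY. Take $\mathcal F$ as above, with $K>2m$. Let $U'$ be a set of $m+1$ new elements. Apply Lemmas 8 and 7 to the family
$$\{A\cup\{j\}:A\in\mathcal F,\ j\in U'\}.$$
The hitting set $U'$ gives a weight vector $w$ of size $(2m+2)H+1$. If the sentence is true, a hitting set of size at most $m$ gives a smaller one.

Suppose the sentence is false and some separator has height $h\le2m$. Take $\kappa$ from Lemma 8, and let $P=\{e\in U:\kappa_e>0\}$. As in (3), $|P\setminus A|\le h-1$ for every $A\in\mathcal F$. If $P$ met every such $A$, we would get $\tau(\mathcal F)\le h<K$. So $P$ misses some $A\in\mathcal F$, and then $\kappa_0+\kappa(A)\le-1$.

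For each $j\in U'$ we have $\kappa_0+\kappa(A)+\kappa_j\ge1$, and hence $\kappa_j\ge2$. It follows that $\kappa_0+\kappa(A\cup U')\ge1+2m>h$, a contradiction. Thus $h^*\ge2m+1$, and $w$ is minimal by Lemma 7. This proves part 3.

CERTIFICATES. Let $f=f_w$. Let $\mathcal P\subseteq R^n$ be the polytope defined by
$$u\cdot v\ge0\ \text{ if }f(v)=1,\qquad u\cdot v\le-1\ \text{ if }f(v)=-1,\qquad u\cdot v\le s\ \text{ for all }v. \tag{4}$$
Its integer points are exactly the weight vectors of $f$ of size at most $s$.

A certificate for $S[f]>s$ is a list of integer vectors $r_1,\dots,r_l$, with $l\le n$. Writing $V_i=\{r_1,\dots,r_i\}^\perp$ and $V_0=R^n$, we require
$$|r_i\cdot u|<1\ \text{ on }\mathcal P\cap V_{i-1}\ \text{ for each }i,\qquad\mathcal P\cap V_l=\emptyset.$$
By induction, an integer point of $\mathcal P$ lies in every $V_i$. So a certificate proves that there is no such point.

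The requirements say that $2l+1$ linear systems are infeasible. By Helly's theorem, each has an infeasible subsystem of at most $n+1$ constraints, which we attach to the certificate. Constraints of (4) are recognized by evaluating $f$. Hence the certificate can be checked in time polynomial in its length and that of the instance.

It remains to find a short certificate when $S[f]>\gamma s$, where $\gamma=F(n)+2$. In that case $w\neq0$, so $0\notin\mathcal P$. Suppose $r_1,\dots,r_{i-1}$ have been found. Put $V=V_{i-1}$, and suppose $\mathcal P'=\mathcal P\cap V$ is nonempty. Then $V\ne\{0\}$. Consider
$$C=\mathrm{conv}(\mathcal P'\cup\gamma\mathcal P')+\{e\in V:\|e\|\le1/2\}.$$
Points of the first summand satisfy (4) with $\gamma s$ in place of $s$. The second summand changes each $u\cdot v$ by at most $1/2$. By integrality, an integer point of $C$ would be a weight vector of size at most $\gamma s$. Hence $C$ misses the lattice $\Lambda=V\cap Z^n$.

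Let $r$ be given by the flatness theorem. For $u\in\mathcal P'$, both $u$ and $\gamma u$ lie in $C$, so
$$|r\cdot u|\le F(n)/(\gamma-1)<1.$$
The points $u\pm r/(2\|r\|)$ also lie in $C$. Hence $\|r\|_2^2/\|r\|\le F(n)$, which gives $\|r\|_2\le F(n)\sqrt n$.

A basis of $\Lambda$ extends to a basis of $Z^n$. So there is an integer vector $r_i$ with $r_i\cdot u=r\cdot u$ for all $u\in V$. Then $r_i-r=\sum_{j<i}\theta_jr_j$ for some real $\theta_j$. Subtracting integer multiples of the $r_j$ from $r_i$, we may assume $0\le\theta_j<1$. By induction,
$$\|r_i\|_2\le2^{i-1}F(n)\sqrt n.$$
Each step lowers the dimension of $V$. After at most $n$ steps we have a certificate whose vectors have entries of $O(n)$ bits. Since instances with bounded $n$ are trivial, the problem of part 2 is in coNP.

HARDNESS ABOVE $n$. For $M$ a power of two, [Håstad 94] gives an explicit root-free function $f_b$ of $M$ variables with $S[f_b]\ge M^{(1/2-o(1))M}$. The vector $b$ is computable in time polynomial in $M$.

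Let the vector $a$ be an instance of PARTITION of bit length $\ell$. Choose $\ell^2\le M<2\ell^2$, and put $w=((\|b\|+1)a,\,b)$ and $s=\|a\|$. The function $f_w$ is root-free, and $n=M+O(\sqrt M)$.

If $a\cdot\xi\ne0$ for all $\pm1$ vectors $\xi$, then $(a,0)$ is a weight vector of $f_w$, so $S[f_w]\le s$. If $a\cdot\xi=0$, then $f_w(\pm\xi,y)=f_b(y)$. Averaging over the two signs shows that the last $M$ entries of any weight vector of $f_w$ form a weight vector of $f_b$. Hence $S[f_w]\ge S[f_b]>n^{(1/2-\varepsilon)n}s$ for large $\ell$. This completes part 2. $\square$

In particular, binary search with an NP oracle estimates $S[f]$ within a factor $O(n\log^2n)$ in polynomial time. A factor $n^{1-\varepsilon}$ would imply $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

The hard instances above have exponentially large weights. We now turn to weights of polynomial size.

**Theorem 12** (Real versus Integer Weights)

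1. Every root-free $f=f_w$ satisfies $S^*[f]\le S[f]\le nS^*[f]$. A weight vector of size at most $nS^*[f]$ can be found in time polynomial in $n$ and $\|w\|$.
2. There is a constant $d_0$ such that, for every $d\ge d_0$ and all large $n$, some root-free $f$ of $n$ variables has $S^*[f]=\Theta(n^d)$ and $S[f]\ge\frac n{50}S^*[f]$.

**Proof.** Part 1 is standard. Let $u$ attain $S^*[f]$, and round each entry of $nu$ toward zero. This changes each weighted sum by less than $n$, so it preserves all signs. To find $u$, note that $\min\{u\cdot v:w\cdot v\ge1\}$ can be computed by dynamic programming over the partial sums of $w\cdot v$. This gives a separation oracle, and the ellipsoid method applies [Grötschel 88].

For part 2, take Example 3 with $t=0$ and $q=\lfloor n/11\rfloor$. Lemma 10 gives a tie problem with $N=10q+5$ and $h^*\ge q/2$, which has a real separator of height 1. Lemma 7 applies for every power of two $Q$ above a fixed polynomial in $n$. Doubling $Q$ changes $H$ by a bounded factor, so for $d\ge d_0$ we can arrange $H=\Theta(n^d)$. Then
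$$S^*[f]\le2H+1,\qquad S[f]\ge(q/2+1)H+1\ge\frac q4(2H+1)\ge\frac n{50}(2H+1).$$
The function has $10q+O(\log n)\le n$ variables. Adding irrelevant variables changes neither $S$ nor $S^*$. Finally, $S^*[f]\ge S[f]/n=\Omega(H)$. $\square$

To rule out better algorithms we use the *Learning with Errors* (LWE) assumption, in the following form. For every integer $c\ge2$, let $q$ be the least prime above $k^c$. Then there is a distribution $\chi$ on the integers in $[-k,k]$ for which no randomized polynomial-time algorithm distinguishes, with advantage tending to 1, between:

- polynomially many samples $(a_j,\ a_j\cdot\sigma+\eta_j\bmod q)$, where $\sigma$ and the $a_j$ are uniform in $Z_q^k$ and the $\eta_j$ are drawn from $\chi$, all independently;
- the same number of independent uniform samples $(a_j,\beta_j)$ from $Z_q^k\times Z_q$.

By [Regev 09], this holds unless a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within some polynomial factor.

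**Theorem 13** (Functions with Polynomial Size)
There is an absolute constant $d_1$ such that, under the LWE assumption and for every $\varepsilon>0$, no randomized polynomial-time algorithm solves $\mathrm{MW}(n^{1-\varepsilon})$ on root-free functions given by weights with $\|w\|\le n^{d_1}$.

**Proof.** Fix an integer $c\ge\max(6,6/\varepsilon)$. Put $\ell=\lceil\log_2q\rceil$ and $r=2k\ell$. Take $M=(r+2)\ell+k$ samples $(a_j,\beta_j)$.

CONSTRUCTION. We build a congruence system modulo $q$. It has $r+1$ *shared* indices, one for each of the formal symbols $0$ and $\pm2^t\sigma_i$, where $0\le t<\ell$ and $1\le i\le k$. Using the binary digits of $a_j$, and padding with the symbol 0, write
$$a_j\cdot\sigma=\sum_{l=1}^r(-1)^l\omega_{j,l},$$
where the $\omega_{j,l}$ are symbols depending only on $a_j$.

Introduce new indices $p_{j,1},\dots,p_{j,r}$, and let $p_{j,0}=p_{j,r}$. For $1\le l\le r$, include the positive triple $e_{j,l}=\{p_{j,l-1},\omega_{j,l},p_{j,l}\}$. Its multiplier is $-\beta_j\bmod q$ if $l=r$, and 0 otherwise. Finally, include Example 3 on five new indices, with $t=q-(2k+1)$.

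Since $r$ is even, every solution satisfies
$$\sum_l(-1)^lg_{e_{j,l}}\equiv2\Bigl(\sum_l(-1)^ls_{\omega_{j,l}}-\beta_js_*\Bigr)\pmod q. \tag{5}$$

Apply Lemmas 10 and 7, with $Q$ the least power of two above $N^{c_0}$, where $c_0$ is a sufficiently large absolute constant. The explicit odd separator gives a weight vector $w$ of a root-free function $f$, with $\|w\|\le n^{d_1}$ for an absolute constant $d_1$. For large $k$ we have $n=O(qMr)\le qk^3$. Put $s=(4k+2)H+1$.

NOISY SAMPLES. Suppose $\beta_j\equiv a_j\cdot\sigma+\eta_j$. Set $g_0=2k+1$ and $s_*=1$. Give each shared index the residue of its symbol, and give the five indices of Example 3 the value 0. Starting from $s_{p_{j,0}}=0$, choose residues $s_{p_{j,l}}$ so that $s(e_{j,l})\equiv0$ for $l<r$. The alternating sum then gives $s(e_{j,r})\equiv a_j\cdot\sigma$.

We can now choose each $z_e$, with $|z_e|\le5$, so that $s(e)+t_e+qz_e$ equals $-\eta_j$ on $e_{j,r}$, equals $-(2k+1)$ on the two negative triples, and equals 0 elsewhere. This is a solution of height at most $4k+1$. Its separator is odd. It is also bounded, since all the chosen numbers have absolute value at most $q\le N$. Hence $S[f]\le s$.

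UNIFORM SAMPLES. Suppose a solution has height less than $q/(8r)$. By Example 3, $s_*\not\equiv0\pmod q$. For each $j$, the right side of (5) is congruent to an integer of absolute value less than $q/8$.

Fix the $a_j$, a nonzero residue for $s_*$, and the residues at the shared indices. The $M$ events just described are then independent, and each has probability at most $(q/4+1)/q\le1/2$. There are at most $q^{r+2}$ choices of the residues. So such a solution exists with probability at most $q^{r+2}2^{-M}\le2^{-k}$. If none exists, then for large $k$
$$S[f]>\frac{qH}{8r}\ge\frac q{k^3}\,s\ge n^{1-6/c}s\ge n^{1-\varepsilon}s.$$

An algorithm for $\mathrm{MW}(n^{1-\varepsilon})$ would therefore distinguish the two kinds of samples. $\square$

## 4 Conclusions

Lower bounds on the minimal weight size of any threshold gate can be certified to within a factor $O(n\log^2n)$, by a list of integer equations. Unless $\mathrm{NP}=\mathrm{coNP}$, the exponent of $n$ cannot be lowered. Under the same assumption, a method of short exact minimality proofs, such as the root method, must be confined to special functions. For root-free functions with polynomial-size weights, linear programming achieves the factor $n$, its integrality gap is $\Theta(n)$, and under the LWE assumption no efficient algorithm achieves a smaller exponent.

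Three questions remain open. The first is the complexity of $\mathrm{MW}(\gamma)$ for factors between $n^{1-o(1)}$ and $F(n)$. The second is how much of Theorem 13 follows from $\mathrm P\ne\mathrm{NP}$ alone. The third concerns the lowest levels of the hierarchy, such as $S[f]\le n^2$, which our constructions do not reach because $d_0$ and $d_1$ are large.
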